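# Limits of conditional nonparametric variable screening with latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional screening asks which of $d$ covariates contribute to a response given the latent factors behind them. Existing theory for neural factor regression charges $d^{-1/2}$ for not observing the factors, assuming that the conditional mean of the response is stable when proxies replace them. We find the cost without this assumption. Consider any factor model with bounded pervasive loadings, locally smooth positive densities, and independent idiosyncratic terms of bounded variance and Fisher information. We construct a binary response that is exactly independent of all the covariates, although $s$ prescribed covariates have $\beta$-smooth conditional effects of size $(sd)^{-\beta/(2\beta+2)}$. The construction is extremal. For bounded responses, a known design and a large enough sample, the minimax number of screening errors at signal strength $\rho\ge Cd^{-1/2}$ is of order $d^{-1}\rho^{-2-2/\beta}$, up to rounding. With Gaussian idiosyncratic terms it is of order $d$ when $\rho\le cd^{-1/2}$. We also obtain the minimax rate, jointly in $n$ and $d$, for estimating a regression on the factors and one covariate over a fixed cube. Deep network least squares can be inconsistent here, whereas a network interpolated in the factor directions attains the rate up to logarithms.

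## 1 Introduction

### 1.1 Background

Marginal screening examines covariates one at a time (Fan and Lv, 2008). When the covariates are strongly correlated, it helps to condition on the variables responsible for the correlation (Barut et al., 2016). Fan, Wang and Zhao (2024), henceforth FWZ, condition on the latent factors $F$ of a model $X=BF+u\in\mathbb R^d$. They test whether the working regression function
$$m_j(f,x)=\mathbb E[Y\mid F=f,\ X_j=x]$$
depends on $x$. Only $m_j$ is modelled, so $Y$ may also depend on all the other covariates.

Their procedure fits a deep network to $(\widetilde F,X_j)$, where $\widetilde F=d^{-1}W^\top X$ is a diversified projection (Fan and Liao, 2022), and then smooths the partial derivative of the fit. In their Theorem 3.1, the latency of $F$ adds $d^{-1/2}$ to the regression error. Their test requires $d/n\to\infty$ when the idiosyncratic variances are of order one. Both results use the following part of their Assumption A.2:
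$$\mathbb E\big[\{\mathbb E[Y\mid \widetilde F,X_j]-m_j(F,X_j)\}^2\big]\lesssim 1/d.\tag{S}$$
Conditional expectations need not be continuous in the conditioning variable (Bryc and Smoleński, 1992; Domanovitz and Khina, 2025). Moreover, the sufficient conditions for (S) in FWZ's Lemma B.5 do not imply it, as Section A.3 shows. We therefore ask whether some other method keeps the cost $d^{-1/2}$ without (S), and whether the cost can be reduced under (S).

The lower bounds we know for nonparametric factor regression have a factor term of order $d^{-1/2}$ under pervasive loadings (Fan and Gu, 2024, Section 4.3; Chai et al., 2026, Theorem 4). They concern responses that involve few idiosyncratic terms. A response that involves many can be correlated with the error in $\widetilde F$. That error is then *differential* in the language of Carroll et al. (2006). Meza (2026) studies the resulting partial identification of a regression slope.

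The closest precedents for our exponent come from optimal transport. A Wasserstein perturbation of size $\delta$ moves a $\beta$-smooth density by at most order $\delta^{\beta/(\beta+1)}$ among such densities (Chae and Walker, 2020). Chao and Dobriban (2023) derive related minimax rates when an adversary chooses the perturbation. In our problem the joint law of $(F,X)$ is fixed, so the perturbation cannot be chosen. In addition, one response must serve all $d$ regressions at once.

### 1.2 Our method and contribution

Call a response *invisible* if it is a fair random sign independent of $X$. No sample can distinguish it from pure noise. We construct invisible responses whose $d$ working regression functions are given by an exact formula, and prove that they are least favourable.

Let the $m_k$ belong to a hierarchical composition model with smallest smoothness $\beta\ge1$ and dimension-adjusted smoothness $\kappa$. Let $|Y|\le1$, and measure errors in $L_2$ of a fixed cube. Under Assumptions 3.1 and 3.2 we show the following.

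1) **Screening.** At signal strength $\rho\ge Cd^{-1/2}$, every rule makes of order $d^{-1}\rho^{-2-2/\beta}$ errors in the worst case, up to rounding. If the design is known and $n$ is large enough, this is attained. Error-free screening thus needs $\rho\gtrsim d^{-\beta/(2\beta+2)}$, which is $d^{-1/3}$ for $\beta=2$. With Gaussian idiosyncratic terms, the count changes from order $d^{1/\beta}$ to order $d$ as $\rho$ falls from $Cd^{-1/2}$ to $cd^{-1/2}$.

2) **Estimation.** Suppose that the full regression function is $\gamma$-Hölder in the factors, where $\gamma=0$ imposes nothing. For a known design and $0\le\gamma\le1$, the minimax rate for $m_j$ is
$$n^{-\frac{\kappa}{2\kappa+1}}+d^{-\frac{\beta}{2(\beta+1-\gamma)}}.$$
The factor term equals $d^{-1/2}$ only at $\gamma=1$.

3) **Limits under (S).** The dependence on $d$ in FWZ's regression and derivative bounds cannot be improved. Under a nondegeneracy condition on the score, neither can the term $d^{-1/2}$ in their power condition.

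4) **Networks.** Without (S), every least squares fit by a sufficiently deep network can be inconsistent. Interpolating the network in $f$ inside the loss gives the rate for $\gamma=0$, up to logarithms. This estimator needs a factor proxy with mean squared error $O(1/d)$, but neither the design densities nor independence.

The construction combines three classical devices: Stein's integration by parts, the splitting of a density (Nummelin, 1978), and the complex Riesz product (Salem and Zygmund, 1947).

### 1.3 Notations, conventions, and manuscript organization

Put $\delta=d^{-1/2}$, $\nu_n=n^{-\kappa/(2\kappa+1)}$ and $\mathcal Z=[-1,1]^{r+1}$, where $r\ge1$ is the fixed number of factors. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of Lebesgue $L_2(\mathcal Z)$, and $|\cdot|$ for the Euclidean norm. The symbols $\partial_1$ and $\partial_x$ denote derivatives in $f_1$ and $x$. A ratio with zero numerator is zero.

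Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $r$ and the constants in the assumptions. All statements are for $n\ge2$ and for $d$ larger than such a constant.

Section 2 gives the constructions, Section 3 states the results, and Section 4 concludes. The lettered sections contain definitions and proofs.

## 2 Invisible responses, estimators and screening rules

### 2.1 Conditional screening through latent factors

Let $X_k=b_k^\top F+u_k$ for $k=1,\dots,d$, and let $B$ have rows $b_k^\top$. The variables $F,u_1,\dots,u_d$ are independent, with densities $p_F,\pi_1,\dots,\pi_d$. With $\Pi(u)=\prod_k\pi_k(u_k)$, the densities of $(F,X)$ and $(F,X_k)$ are
$$p(f,\mathbf x)=p_F(f)\Pi(\mathbf x-Bf),\qquad p_k(f,x)=p_F(f)\pi_k(x-b_k^\top f).$$
We call the law of $(F,X)$ the *design*. A *response* is any conditional law of $Y\in[-1,1]$ given $(F,X)$. *Pure noise* is a fair sign independent of $(F,X)$. The data are $n$ independent copies of $(Y,X)$.

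Define the orthogonal projection $\mathsf C$ on $L_2(\mathcal Z)$ and the signal strength of $X_k$ by
$$(\mathsf Cv)(f,x)=v(f,x)-\tfrac12\int_{-1}^1v(f,x')\,dx',\qquad \omega_k=\|\mathsf Cm_k\|.$$
Thus $\omega_k=0$ exactly when FWZ's null hypothesis holds on $\mathcal Z$.

Let $\mathcal H$ be a hierarchical composition model (Section A.1). Let $\mathcal M$ be the set of responses with $m_k\in\mathcal H$ for all $k$. The error count of a selected set $\widehat S$ and its minimax risk are
$$\operatorname{err}_\rho(\widehat S)=\#\{k\in\widehat S:\omega_k=0\}+\#\{k\notin\widehat S:\omega_k\ge\rho\},\qquad R(\rho)=\inf_{\widehat S}\sup_{\mathcal M}\mathbb E\operatorname{err}_\rho(\widehat S).$$

For a single coordinate $j$, write the full regression function as $G(f,x,u_{-j})=\mathbb E[Y\mid F=f,X_j=x,u_{-j}]$. For $\gamma\in[0,1]$, let $\mathcal M_j(\gamma)$ be the set of responses with $m_j\in\mathcal H$ for which a version of $G$ satisfies
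$$|G(f,x,u_{-j})-G(f',x,u_{-j})|\le2|f-f'|^\gamma\quad\text{for all }f\ne f',\ x,\ u_{-j}.\tag{1}$$
Condition (1) is automatic for $\gamma=0$. In every infimum, procedures may use the design.

### 2.2 Constructing invisible responses

If $J(f,\mathbf x)$ has compact support in $f$, then $G=\partial_1J/p$ has mean zero given $X$. If also $|G|\le1$, a random sign with conditional mean $G$ is invisible. The task is to keep $G$ bounded while prescribing all $d$ of its marginal regressions. Under Assumption 3.1 we do this in three steps.

(a) **Splitting.** Fix a smooth density $\phi$ with finite Fisher information, supported in $[-3,3]$ and constant on $[-2,2]$. Choose a constant $q>0$ with $q\phi\le\pi_k/2$ for all $k$, and write $\pi_k=q\phi+(1-q)\pi_k^\circ$. Let the random set $A$ contain each index independently with probability $q$. Then
$$\Pi=\mathbb E_A\Pi_A,\qquad \Pi_A(u)=\prod_{k\in A}\phi(u_k)\prod_{k\notin A}\pi_k^\circ(u_k).$$

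(b) **Minorizing.** Let $a=(a_1,\dots,a_d)^\top$ be the first column of $B$. Let $\tau=c_\tau\delta$ for a small constant $c_\tau$, and fix a smooth density $\varrho$ supported in $[-1,1]$. Define
$$\underline\Pi_A(u)=\min_{|t|\le\tau}\Pi_A(u+ta),\qquad w_A(u)=\int\underline\Pi_A(u-ta)\,\tau^{-1}\varrho(t/\tau)\,dt.\tag{2}$$

(c) **Combining variables.** Let $r_0=1/(1+\sqrt r\,C_0)$, with $C_0$ from Assumption 3.1, so that $|x-b_k^\top f|\le1$ on $[-r_0,r_0]^{r+1}$. Take smooth functions $\theta$ and $\varphi$ supported in $[-r_0,r_0]^r$ and $[-r_0,r_0]$, with $|\varphi|\le1$. For a set $S$ of $s\ge1$ indices, put
$$\Gamma_A(\mathbf x)=\operatorname{Im}\prod_{k\in A\cap S}\Big(1+\frac{\mathrm i\,\varphi(x_k)}{\sqrt s}\Big),\qquad J(f,\mathbf x)=\tau\theta(f)\,\mathbb E_A\big[\Gamma_A(\mathbf x)\,w_A(\mathbf x-Bf)\big].\tag{3}$$

Proposition B.3 shows that, when $\int\varphi=0$, the resulting $m_k$ for $k\in S$ is a constant multiple of $(sd)^{-1/2}\partial_1\theta\,\varphi/p_k$. Boundedness of $G$ mainly restricts $\theta$, while $m_k$ involves its derivative. An oscillating $\theta$ therefore produces a large effect.

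### 2.3 An estimator and a screening rule

Divide the indices into two groups $I_1,I_2$ whose loadings are both pervasive (Section B.2). For $k$ in one group, let $\widehat F$ be the least squares coefficient from regressing the covariates of the other group on their loadings.

Let $K$ be a smooth even kernel supported in $[-1,1]^r$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $0<\lambda\le1$, put $K_\lambda=\lambda^{-r}K(\cdot/\lambda)$. Extend $v\in L_2(\mathcal Z)$ by zero and let $v^\lambda=K_\lambda*v$, with the convolution taken in $f$ only. Define
$$\widehat L_k(v)=\frac1n\sum_{i=1}^nY_i\,\frac{v^\lambda(\widehat F_i,X_{i,k})}{p_k(\widehat F_i,X_{i,k})}.$$
Let $\mathcal N\subset\mathcal H$ be a smallest $\nu_n$-net in the supremum norm on $\mathcal Z$. The estimator and the screening rule are
$$\widehat m_k=\operatorname*{argmin}_{g\in\mathcal N}\{\|g\|^2-2\widehat L_k(g)\},\tag{4}$$
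$$\widehat g_k=\operatorname*{argmin}_{g\in\mathsf C\mathcal N}\{\|g\|^2-2\widehat L_k(g)\},\qquad\widehat S=\{k:\|\widehat g_k\|\ge\rho/2\}.\tag{5}$$

### 2.4 An interpolated neural network estimator

The next estimator does not use $p_j$, and it works with any factor proxy $\widehat F=\widehat F(X)$. Let $\bar\beta=\lceil\beta\rceil$ and $1/\lambda=\lceil\min\{d^{1/(2\beta+2)},n\}\rceil$. Tile $[-2,2]^r$ by closed cubes of side $\lambda$.

For $|x|\le1$, define $\mathcal Ig(\cdot,x)$ on each cube as the polynomial of degree at most $\bar\beta$ in each coordinate that agrees with $g(\cdot,\lfloor nx\rfloor/n)$ at the points of $(\lambda/\bar\beta)\mathbb Z^r$ in that cube. Adjacent cubes share the nodes on their common face, so $\mathcal Ig$ is continuous in $f$.

Let $w(f,x)=1\{|x|\le1\}\prod_{i=1}^r(1-f_i^2/4)_+$. For a network class $\mathcal F_n$, let $\widetilde m_j$ minimize, up to $1/n$, the criterion
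$$\frac1n\sum_{i=1}^nw(\widehat F_i,X_{i,j})\{Y_i-m(\widehat F_i,X_{i,j})\}^2\quad\text{over }m\in\{\mathcal Ig:g\in\mathcal F_n\}.\tag{6}$$

## 3 Theoretical properties of the construction and the procedures

### 3.1 The size of invisible effects

**Assumption 3.1** (Design). There are constants $C_0\ge1,C_1,C_2,\dots$, free of $d$ and $k$, such that:

(i) $F,u_1,\dots,u_d$ are independent and $p_F\le C_0$. Each $u_k$ has mean zero, a continuously differentiable density, and variance and Fisher information $\int\pi_k'^2/\pi_k$ at most $C_0$.

(ii) $|b_k|\le C_0$ and $\lambda_{\min}(B^\top B)\ge d/C_0$.

(iii) On $[-3,3]^{r+1}$, we have $p_k\ge1/C_0$, and the derivatives of $p_k$ of each order $i\ge1$ are bounded by $C_i$.

This covers Gaussian designs and smooth compactly supported designs with a large enough support. It implies $\pi_k\le\int|\pi_k'|\le C_0^{1/2}$. It also implies $\pi_k\ge c$ on $[-3,3]$ and $p_F\ge c$ on $[-3,3]^r$.

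**Assumption 3.2** (Function class). The model $\mathcal H$ has $l$ levels and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$ of pairs $(\beta',r')$ of smoothness and arity. Put $\beta=\min_{\mathcal P}\beta'$ and $\kappa=\min_{\mathcal P}\beta'/r'$. One of the following holds:

(i) $l=1$ and $\mathcal P=\{(\beta,r+1)\}$;

(ii) $l\ge3$, some pair has $r'\ge r+5$, and $\kappa$ is attained at a pair with $r'\le r+1$.

Case (i) is ordinary Hölder smoothness. The wide pair in case (ii) lets the model form products and cutoffs. Adding it with a large $\beta'$ changes neither $\beta$ nor $\kappa$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $S\subset\{1,\dots,d\}$ of size $s\ge1$ there is an invisible response in $\mathcal M$ such that*
$$m_k=0\ \text{ for }k\notin S,\qquad\omega_k\asymp(sd)^{-\frac{\beta}{2\beta+2}}\ \text{ for }k\in S.$$

Section C.1 contains the proof. The theorem holds for each design separately, and the law of the data is the same for every $S$. Knowing the loadings and all the densities therefore gives no information about $S$.

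### 3.2 The number of screening errors

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $d^{-1/2}\le\rho\le1$ and $s^*=d^{-1}\rho^{-2-2/\beta}$.*

*(a) For every $n$, we have $R(\rho)\ge\frac12\lfloor cs^*\rfloor$. Moreover, any rule that keeps at most $d/2$ variables misses, for some response in $\mathcal M$, an expected number at least $\frac12\lfloor cs^*\rfloor$ of variables with $\omega_k\ge\rho$.*

*(b) Suppose also that*
$$\rho\ge C\big(d^{-1/2}+\nu_n+\sqrt{\log(d)/n}\big).\tag{7}$$
*For every response in $\mathcal M$, the rule (5) with $\lambda=c\rho^{1/\beta}$ has $\operatorname{err}_\rho(\widehat S)\le\lfloor Cs^*\rfloor$ with probability at least $1-d^{-2}$. Hence $R(\rho)\le\lfloor Cs^*\rfloor+1/d$.*

The proof is in Section C.2. Screening usually tolerates many false positives in order to keep every important variable. Part (a) shows that even keeping half of the variables does not achieve this when $\rho\le cd^{-\beta/(2\beta+2)}$.

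Part (b) rests on a Bessel inequality. Any one coordinate can carry a bias of order $\delta/\lambda$. But apart from a term of order $\lambda^\beta+\delta$, the squared biases of all $d$ coordinates add up to only $O(\delta^2/\lambda^2)$. The next result shows that the term $d^{-1/2}$ in (7) is needed when $\beta>1$.

**Proposition 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and that the $u_k$ are standard normal. Then $R(\rho)\ge cd$ for all $n$ and all $0<\rho\le cd^{-1/2}$.*

See Section C.3 for the proof. For large $n$, the risk is of order $d^{1/\beta}$ at $\rho=Cd^{-1/2}$. When $\beta>1$, a constant factor in $\rho$ thus changes it by a power of $d$.

### 3.3 Regression and derivative estimation

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\gamma\in[0,1]$ and $\lambda=d^{-1/\{2(\beta+1-\gamma)\}}$. Then*
$$\inf_{\widehat m}\sup_{\mathcal M_j(\gamma)}\mathbb E\|\widehat m-m_j\|\asymp n^{-\frac{\kappa}{2\kappa+1}}+d^{-\frac{\beta}{2(\beta+1-\gamma)}},\tag{8}$$
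*and the estimator (4) attains this rate. If $\beta>1$, then for every $n$,*
$$\inf_{\widehat g}\sup_{\mathcal M_j(\gamma)}\mathbb E\|\widehat g-\partial_xm_j\|\gtrsim d^{-\frac{\beta-1}{2(\beta+1-\gamma)}},\tag{9}$$
*and $\partial_x\widehat m_j$ attains (9) whenever $\nu_n\le\lambda^\beta$.*

We prove this in Section C.4. At $\gamma=0$, the rate $\nu_n$ for observed factors is attainable if and only if $d\gtrsim\nu_n^{-2-2/\beta}$. At $\gamma=1$, the condition is $d\gtrsim\nu_n^{-2}$.

For $\gamma<1$, the invisible responses used in the proof violate (S). There is thus no conflict with FWZ's theorems, which assume it.

### 3.4 Consequences under the stability condition

An invisible response has $\mathbb E[Y\mid\widetilde F,X_j]=0$. It therefore satisfies (S), for every $W$, as soon as $\sup|m_j|\lesssim\delta$.

**Corollary 3.5.** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(a) For $\gamma=1$, the lower bounds $d^{-1/2}$ in (8) and $d^{-(\beta-1)/(2\beta)}$ in (9) remain valid among responses satisfying (S).*

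*(b) Let $\alpha$ be a fixed function that is continuously differentiable near the origin of $\mathbb R^{r+1}$, with $\partial_1\alpha(0)\ne0$. There is an invisible response in $\mathcal M_j(1)$ that satisfies (S) and has $|\mathbb E[(m_j\alpha)(F,X_j)]|\ge c_\alpha d^{-1/2}$. Its $m_j$ is smooth, with derivatives of each order of size $O(d^{-1/2})$.*

The proof is in Section C.5. Take a kernel of sufficiently high order and let $n\to\infty$. FWZ's derivative bound then becomes $\delta/h+h^{\beta-1}$, whose minimum over the bandwidth $h$ is of order $d^{-(\beta-1)/(2\beta)}$. By part (a), no estimator improves on it.

For part (b), fix the law of $(F,X_j)$ and FWZ's tuning parameters $t$ and $h$. Let $\alpha$ be the Riesz representer of the smoothed average derivative. Their signal $\mathbb EZ_{t,j,h}$ then equals $t\,\mathbb E[m_j\alpha]+O(1/d)$ for our response.

If this $\alpha$ meets the hypothesis, some alternative with signal of order $d^{-1/2}$ is rejected by every test exactly as often as pure noise. The factor term in the power condition of their Theorem C.6 is therefore necessary. In particular, consistency against all signals of order $\sqrt{\log(n)/n}$ requires $d\gtrsim n/\log n$.

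### 3.5 Properties of the neural network estimators

Let $\mathcal F_n$ be a class of ReLU networks with outputs truncated to $[-1,1]$, and let $V_n\ge1$ bound its pseudo-dimension. The sawtooth function of Telgarsky (2015), which FWZ use to motivate smoothing in $x$, also causes a failure in the factor direction.

**Proposition 3.6.** *There are a compactly supported design satisfying Assumption 3.1, with $r=1$ and all $b_k=1$, and a response with $m_k=0$ for all $k$, for which the following holds. Let $\widetilde F=d^{-1}\sum_kX_k$. Suppose that $\mathcal F_n$ is fully connected with unrestricted weights, width at least $3$ and depth at least $C\log d$, and that $V_n\log(n)/n\to0$. Then every least squares fit $\widehat g\in\mathcal F_n$ of $Y$ on $(\widetilde F,X_j)$ satisfies*
$$\int\{\widehat g(\widetilde F,X_j)-m_j(F,X_j)\}^2\,d\mathbb P\to\tfrac13\quad\text{in probability}.$$

Interpolation removes this failure.

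**Theorem 3.7.** *Suppose that Assumption 3.2 holds, $|Y|\le1$ and $m_j\in\mathcal H$. In place of Assumption 3.1, suppose only that $(F,X_j)$ has a density between $1/C_0$ and $C_0$ on $[-3,3]^{r+1}$, and that $\mathbb E|\widehat F-F|^2\le C_0/d$. Then the estimator (6) satisfies*
$$\mathbb E\|\widetilde m_j-m_j\|\lesssim\inf_{g\in\mathcal F_n}\sup_{[-2,2]^{r+1}}|g-m_j|+\sqrt{\frac{V_n\log n}{n}}+d^{-\frac\beta{2\beta+2}}.\tag{10}$$

Sections C.6 and C.7 prove these two results. For a suitable depth and width, the first two terms of (10) are at most $\nu_n$ times a power of $\log n$. This follows from Fan, Gu and Zhou (2024) and Bartlett et al. (2019), as worked out in Section C.1 of FWZ. The bound (10) then matches (8) at $\gamma=0$, up to logarithms.

Under FWZ's weak dependence condition one may take $\widehat F=H^\dagger\widetilde F$, where $H=d^{-1}W^\top B$. This is observable when $H$ is known, for instance when the factors are normalized so that $H$ is the identity.

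## 4 Conclusion and further work

When the response may involve all the idiosyncratic terms, conditional effects are only partially identified. We have determined the order of the largest effect that can be hidden, and of the number of variables that can be hidden at each size. A cost of $d^{-1/2}$ requires a restriction beyond the working regression function, such as (S) or the Lipschitz condition (1).

Three questions remain. We do not claim that the sample size requirement in (7) is optimal. The rule (5) uses the design and a covering net, so a practical counterpart would be useful. Finally, the error count in Theorem 3.2(b) uses independence of the $u_k$ and may change under weak dependence.

## A Definitions, miscellaneous results and discussions

### A.1 Definitions

The $C^{\beta'}$ norm of a function is the largest of the suprema of its derivatives of orders $0,\dots,\lceil\beta'\rceil-1$ and the Hölder constants, with exponent $\beta'-\lceil\beta'\rceil+1$, of those of the highest order. A *component* is a function on $\mathbb R^{r'}$ with $C^{\beta'}$ norm at most a fixed $C_{\mathcal H}>0$, for some $(\beta',r')\in\mathcal P$.

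A level-one function applies a component to coordinates of $z=(f,x)$. A level-$i$ function applies a component to level-$(i-1)$ functions. Arguments may be repeated or ignored. The model $\mathcal H$ consists of the level-$l$ functions (Schmidt-Hieber, 2020; Kohler and Langer, 2021). It is contained in FWZ's class, whose definition does not bound the lower-order derivatives.

### A.2 Miscellaneous results

Fix a nonzero smooth even function $\psi:\mathbb R\to[0,1]$ supported in $[-r_0,r_0]$, and let $\Psi(f)=\prod_i\psi(f_i)$. Put
$$\theta_\lambda(f)=\sin(f_1/\lambda)\Psi(f),\qquad\varphi_\lambda(x)=\sin(x/\lambda)\psi(x),\qquad h_{\lambda,k}=\lambda^{\beta+1}\frac{\partial_1\theta_\lambda\,\varphi_\lambda}{p_k}.$$
Since $\varphi_\lambda$ is odd, $\int\varphi_\lambda=0$.

**Lemma A.1.** *Suppose that Assumption 3.2 holds.*

*(a) Members of $\mathcal H$ have $C^\beta$ norm at most $C$, and $\log\#\mathcal N\lesssim n\nu_n^2$.*

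*(b) For small $c$, the model contains $cg$ for every level-one function $g$. In particular, it contains a small multiple of any smooth function, with the multiplier depending only on bounds for the function and its derivatives.*

*(c) Under Assumption 3.1, for small $c$ and $\lambda$, we have $ch_{\lambda,k}\in\mathcal H$ and*
$$\|h_{\lambda,k}\|\asymp\|\mathsf Ch_{\lambda,k}\|\asymp\lambda^\beta,\qquad\|\partial_xh_{\lambda,k}\|\asymp\lambda^{\beta-1}.$$

*Proof.* (a) The norm bound follows from the chain rule, since $\beta\ge1$. On a bounded cube, the components have supremum-norm $\varepsilon$-entropy $O(\varepsilon^{-r'/\beta'})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). They are uniformly Lipschitz, and there are finitely many composition patterns. Hence $\log\#\mathcal N\lesssim\nu_n^{-1/\kappa}=n\nu_n^2$.

(b) Some component equals a small multiple of its first argument on $[-C_{\mathcal H},C_{\mathcal H}]$. Repeated use of it carries $g$ to level $l$.

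(c) The product-to-sum identities give
$$h_{\lambda,k}=\{g_1(x+f_1)+g_2(x-f_1)\}\Phi_1+\{g_3(x+f_1)+g_4(x-f_1)\}\Phi_2.$$
Here $\Phi_1=\Psi\psi/p_k$ and $\Phi_2=(\partial_1\Psi)\psi/p_k$ have bounded derivatives and support in $\mathcal Z$. Each $g_i$ is a sinusoid of frequency $1/\lambda$ and amplitude at most $\lambda^\beta$, so its $C^\beta$ norm is bounded. This proves membership in case (i).

In case (ii), compute $\Phi_1$, $\Phi_2$ and smooth cutoffs of $x\pm f_1$ at level one, with the cutoffs exact on $\mathcal Z$. Apply the $g_i$ at level two, and form the displayed bilinear expression at level three. Rescale each component by a small constant, and carry values forward as in (b).

For the norms, write $h_{\lambda,k}=\lambda^\beta v/p_k$ with
$$v=\lambda\,\partial_1\theta_\lambda\,\varphi_\lambda=\cos(f_1/\lambda)\sin(x/\lambda)\Psi\psi+O(\lambda).$$
The Riemann–Lebesgue lemma gives $\|v\|\asymp1$. Since $\mathsf Cv=v$, we have $\|\mathsf Ch_{\lambda,k}\|\ge\langle h_{\lambda,k},v\rangle/\|v\|\gtrsim\lambda^\beta$. The upper bounds are immediate. Finally,
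$$\partial_xh_{\lambda,k}=\lambda^{\beta-1}\{\cos(f_1/\lambda)\cos(x/\lambda)\Psi\psi/p_k+O(\lambda)\},$$
which gives the last claim. ∎

### A.3 A remark on the sufficient conditions for (S)

The following example meets the hypotheses of FWZ's Lemma B.5 and violates (S). It is not used elsewhere in this paper.

Take $r=1$ and $p_F\propto(1-f^2)_+^4$. Let $b_j=W_j=0$, and let $u_j$ have a smooth symmetric compactly supported density. For $k\ne j$, let $b_k=1$, $W_k=d/(d-1)$ and $u_k=\delta U$, where $U$ is uniform on $[-1,1]$. Take $F,U,u_j$ independent. Then $\sum_{k,k'}|\mathbb Eu_ku_{k'}|\lesssim d$ and $\widetilde F=F+\delta U$. For $Y=\cos(\pi\widetilde F/\delta)$ we have $m_j=0$, while the left side of (S) equals $1/2$.

The function $\mathbb E[Y\mid F,\widetilde F,X_j]$ does not involve its first argument, so their condition (i) holds. The other conditions are immediate, except for the first bound in (v). With $U'$ an independent copy of $U$, that bound asks for $\mathbb E\sup_{0<t<\delta}Q_t^2<\infty$, where
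$$Q_t=\frac{\mathbb E_{U'}[p_F'(F+t(U-U'))(U-U')]}{\mathbb E_{U'}[p_F(F+t(U-U'))]}.$$
Since $|p_F'|\lesssim p_F^{3/4}$, Jensen's inequality bounds $|Q_t|$ by a constant times the denominator raised to the power $-1/4$. The shift points towards the origin with probability at least $(1-|U|)/2$. So the denominator is at least $c\,p_F(F)(1-|U|)$. Therefore $\mathbb E\sup_tQ_t^2\lesssim\int p_F^{1/2}\cdot\mathbb E(1-|U|)^{-1/2}\le C$.

The gap in their proof is the change of variables, which alters the second argument of that conditional expectation.

## B Supporting details and preliminary proofs for Section 3

### B.1 The construction

Assumption 3.1 holds throughout this subsection.

**Lemma B.1.** *Let $J$ be measurable, continuously differentiable in $f_1$, and zero for $f\notin[-1,1]^r$. Suppose that $|\partial_1J|\le p$. Then the response $Y\in\{-1,1\}$ with $\mathbb E[Y\mid F,X]=(\partial_1J/p)(F,X)$ is invisible, and $m_kp_k=\partial_1\int J\,d\mathbf x_{-k}$ almost everywhere.*

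*Proof.* Since $\int\partial_1J\,df=0$ for every $\mathbf x$, we have $\mathbb P(Y=1\mid X)=1/2$. Next, $m_kp_k=\int\partial_1J\,d\mathbf x_{-k}$. By Fubini's theorem, its integral in the first coordinate from $-1$ to $f_1$ equals $\int J\,d\mathbf x_{-k}$. ∎

**Lemma B.2.** *For small $c_\tau$ and every $A$, the following hold.*

*(a) We have $0\le w_A\le\Pi_A$ and $|\partial_aw_A|\le C\tau^{-1}\Pi_A$, where $\partial_a$ is the derivative along the vector $a$.*

*(b) If $k\in A$ and $|u_k|\le1$, then $w_A(u)=\phi(0)w_A^{(k)}(u_{-k})$, where $w_A^{(k)}$ is given by (2) with coordinate $k$ deleted. Moreover, $\frac12\le\int w_A^{(k)}\le1$.*

*Proof.* For $|t|\le\tau$, we have $\underline\Pi_A(u-ta)\le\Pi_A(u)$. Also,
$$\partial_aw_A(u)=\int\underline\Pi_A(u-ta)\,\tau^{-2}\varrho'(t/\tau)\,dt.$$
These two facts give (a).

If $2\tau C_0\le1$ and $|u_k|\le1$, all shifts in (2) keep the $k$th coordinate in $[-2,2]$, where $\phi$ is constant. This gives the factorization in (b).

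Since $\pi_k-q\phi\ge\pi_k/2$ and $q\le1/2$, the Fisher information of $\pi_k^\circ$ is at most $8\int(\pi_k'^2+\phi'^2)/\pi_k\le C$. Under $\Pi_A$ the coordinate scores are independent and centred. Hence $\int|\partial_a\Pi_A|\le C|a|\le C\sqrt d$. Now
$$\underline\Pi_A(u)\ge\Pi_A(u)-\int_{-\tau}^\tau|\partial_a\Pi_A(u+ta)|\,dt,$$
so $\int w_A=\int\underline\Pi_A\ge1-Cc_\tau\ge1/2$. The same argument applies with coordinate $k$ deleted. ∎

**Proposition B.3.** *Suppose that $\sup|\theta|+\delta\sup|\partial_1\theta|\le c_*$ for a small constant $c_*$. Then $J$ in (3) defines an invisible response. If $\int\varphi=0$, then*
$$m_k(f,x)=1\{k\in S\}\,\frac{c_k}{\sqrt{sd}}\,\frac{\partial_1\theta(f)\,\varphi(x)}{p_k(f,x)},\tag{11}$$
*where $c_k\asymp1$ does not depend on $\theta$, $\varphi$ or $S$.*

*If $S=\{j\}$, then (11) holds for $k=j$ even when $\int\varphi\neq0$. In that case there are functions $\chi_0,\chi_1$, bounded by $C$, such that*
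$$G(f,x,u_{-j})=\frac{\varphi(x)}{p_j(f,x)}\{\tau\,\partial_1\theta(f)\chi_0(u_{-j})+\theta(f)\chi_1(u_{-j})\},\tag{12}$$
*whatever the value of $\int\varphi$.*

*Proof.* We have $|\Gamma_A|\le(1+1/s)^{s/2}\le2$, and $\Gamma_A$ does not involve $f$. Lemma B.2(a) and $\mathbb E_A\Pi_A=\Pi$ give
$$|\partial_1J|\le C(\tau|\partial_1\theta|+|\theta|)\,\Pi(\mathbf x-Bf).$$
Since $p_F\ge c$ on the support of $\theta$, this is at most $p$ for small $c_*$. So Lemma B.1 applies.

Expanding the product gives
$$\Gamma_A(\mathbf x)=\sum_{T\subset A\cap S,\ \#T\text{ odd}}(-1)^{(\#T-1)/2}\,s^{-\#T/2}\prod_{i\in T}\varphi(x_i).$$
Fix $f$ in the support of $\theta$, multiply by $w_A(\mathbf x-Bf)$, and integrate over $\mathbf x_{-k}$. Suppose that $T$ contains some $i\ne k$. By Lemma B.2(b), $w_A(\mathbf x-Bf)$ is constant in $x_i$ on the support of $\varphi$. The integral over $x_i$ therefore vanishes. Only $T=\{k\}$ can contribute, and
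$$\int J\,d\mathbf x_{-k}=1\{k\in S\}\frac{\tau\theta(f)\varphi(x_k)}{\sqrt s}\,\phi(0)\,\mathbb E_A\Big[1\{k\in A\}\int w_A^{(k)}\Big].$$
The expectation lies in $[q/2,q]$. Differentiating in $f_1$ gives (11). When $S=\{j\}$ and $k=j$, no other $T$ occurs, so $\int\varphi=0$ is not needed.

For $S=\{j\}$, Lemma B.2(b) also gives $J=\tau\theta(f)\varphi(x_j)\overline w(u_{-j})$, where $u=\mathbf x-Bf$ and $\overline w=\phi(0)\mathbb E_A[1\{j\in A\}w_A^{(j)}]$. Take
$$\chi_0=\overline w\Big/\prod_{k\ne j}\pi_k,\qquad\chi_1=-\tau\,\partial_{a_{-j}}\overline w\Big/\prod_{k\ne j}\pi_k.$$
Both are bounded by Lemma B.2(a), applied without coordinate $j$. This proves (12). ∎

### B.2 Bias from estimating the factors

For independent random signs $\varsigma_k$, the matrix $\sum_k\varsigma_kb_kb_k^\top$ has expected squared Frobenius norm at most $dC_0^4$. Some choice of signs therefore splits the indices into $I_1,I_2$ with $\lambda_{\min}(\sum_{k\in I_i}b_kb_k^\top)\ge d/(4C_0)$ for $i=1,2$.

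For $k\in I_1$, the error $e=\widehat F-F$ is a function of $u_{I_2}$. It is thus independent of $(F,u_{I_1})$, and $\mathbb E|e|^2\lesssim\delta^2$. In particular, $(\widehat F,X_k)$ has a bounded density. The same holds with the groups exchanged.

**Lemma B.4.** *Suppose that Assumptions 3.1 and 3.2 hold. There are $\overline m_k,T_k\in L_2(\mathcal Z)$ with $\mathbb E\widehat L_k(v)=\langle\overline m_k,v\rangle$ for all $v$, such that:*

*(a) if $m_k\in\mathcal H$, then $\|\overline m_k-m_k-T_k\|\lesssim\lambda^\beta+\delta$;*

*(b) if (1) holds, then $\|T_j\|\lesssim\delta\lambda^{\gamma-1}$;*

*(c) for every response, $\sum_{k=1}^d\|\mathsf CT_k\|^2\lesssim\delta^2/\lambda^2$.*

*Proof.* Define
$$D_k(v)=1\{|e|\le1\}\,\frac{v^\lambda(F+e,X_k)-v^\lambda(F,X_k)}{p_k(F,X_k)}.$$
This vanishes unless $(F,X_k)\in[-3,3]^{r+1}$. Conditioning on $e$ and using Young's inequality, we get
$$\mathbb ED_k(v)^2\lesssim\mathbb E\int\{v^\lambda(f+e,x)-v^\lambda(f,x)\}^2\,df\,dx\lesssim\frac{\delta^2}{\lambda^2}\|v\|^2.\tag{13}$$
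Let $T_k$ represent the bounded linear functional $v\mapsto\mathbb E[YD_k(v)]$. The function $\overline m_k$ exists because $(\widehat F,X_k)$ has a bounded density.

(a) Consider the remainder
$$\frac{v^\lambda}{p_k}(F+e,X_k)-\frac{v^\lambda}{p_k}(F,X_k)-D_k(v).$$
On $\{|e|\le1\}$ its absolute value is at most $C|e||v^\lambda(F+e,X_k)|$, because $1/p_k$ is Lipschitz on $[-3,3]^{r+1}$. On $\{|e|>1\}$ it is at most $C|v^\lambda(F+e,X_k)|+C|v^\lambda(F,X_k)|$. Conditioning on $e$ bounds its mean absolute value by $C\{\mathbb E|e|+\mathbb P(|e|>1)\}\|v\|\lesssim\delta\|v\|$.

Also, $\mathbb E[Y(v^\lambda/p_k)(F,X_k)]=\langle K_\lambda*m_k,v\rangle$. Taylor's theorem gives $\|K_\lambda*m_k-m_k\|\lesssim\lambda^\beta$, and (a) follows.

(b) Condition on $u_{-j}$, which determines $e$. The density $p_j$ cancels, and we obtain
$$T_j(f,x)=\mathbb E\big[1\{|e|\le1\}\{(K_\lambda*G)(f-e,x,u_{-j})-(K_\lambda*G)(f,x,u_{-j})\}\big].$$
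Since $\int\nabla K_\lambda=0$, condition (1) gives $|\nabla_f(K_\lambda*G)|\lesssim\lambda^{\gamma-1}$. This proves (b).

(c) Let $v_k=\mathsf CT_k$. Then $\int v_k^\lambda(f,x)\,dx=0$ for every $f$. For $k\in I_1$,
$$\mathbb E[D_k(v_k)\mid F,u_{I_2}]=\frac{1\{|e|\le1\}}{p_F(F)}\int\{v_k^\lambda(F+e,x)-v_k^\lambda(F,x)\}\,dx=0.$$
Given $(F,u_{I_2})$, the variables $D_k(v_k)$ for $k\in I_1$ are independent. They are therefore orthogonal. By $|Y|\le1$ and (13),
$$\sum_{k\in I_1}\|v_k\|^2=\mathbb E\Big[Y\sum_{k\in I_1}D_k(v_k)\Big]\le\Big\{\sum_{k\in I_1}\mathbb ED_k(v_k)^2\Big\}^{1/2}\lesssim\frac\delta\lambda\Big\{\sum_{k\in I_1}\|v_k\|^2\Big\}^{1/2}.$$
The same argument applies to $I_2$. ∎

### B.3 The stochastic term

**Lemma B.5.** *Suppose that Assumptions 3.1 and 3.2 hold and that $m_k\in\mathcal H$. For $t>0$, let $\varepsilon_t=\nu_n+\sqrt{t/n}$. Each of the following holds with probability at least $1-\exp(-t)$:*
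$$\|\widehat m_k-m_k\|\lesssim\varepsilon_t+\lambda^\beta+\delta+\|T_k\|,\qquad\|\widehat g_k-\mathsf Cm_k\|\lesssim\varepsilon_t+\lambda^\beta+\delta+\|\mathsf CT_k\|.$$

*Proof.* Choose $g^*\in\mathcal N$ within $\nu_n$ of $m_k$. The summands of $\widehat L_k(g-g^*)$ are bounded by $C$ and have variance at most $C\|g-g^*\|^2$. By Bernstein's inequality and Lemma A.1(a), with probability at least $1-\exp(-t)$,
$$\widehat L_k(g-g^*)\le\langle\overline m_k,g-g^*\rangle+C\varepsilon_t(\|g-g^*\|+\varepsilon_t)\quad\text{for all }g\in\mathcal N.$$
For $\Delta=\widehat m_k-g^*$, the definition (4) then gives
$$\|\Delta\|^2\le2\widehat L_k(\Delta)-2\langle g^*,\Delta\rangle\le2\|\overline m_k-g^*\|\|\Delta\|+C\varepsilon_t(\|\Delta\|+\varepsilon_t).$$
Hence $\|\Delta\|\lesssim\|\overline m_k-g^*\|+\varepsilon_t$, and Lemma B.4(a) gives the first bound. For the second, replace $\mathcal N,g^*,\overline m_k$ by their images under the orthogonal projection $\mathsf C$. ∎

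## C Proofs of main theorems

### C.1 Proof of Theorem 3.1

Let $\lambda=(sd)^{-1/(2\beta+2)}$. Since $s\le d$ and $\beta\ge1$, we have $\lambda\ge\delta$. Take $\theta=c\theta_\lambda$ and $\varphi=\varphi_\lambda$. Then $\sup|\theta|+\delta\sup|\partial_1\theta|\le Cc$, so Proposition B.3 applies for small $c$.

As $(sd)^{-1/2}=\lambda^{\beta+1}$, formula (11) reads $m_k=1\{k\in S\}\,c\,c_kh_{\lambda,k}$. Lemma A.1(c) completes the proof. ∎

### C.2 Proof of Theorem 3.2

(a) Let $s=\lfloor cs^*\rfloor$, and assume $s\ge1$, since otherwise there is nothing to prove. The condition $\rho\ge\delta$ gives $s\le d^{1/\beta}\le d$. For small $c$, Theorem 3.1 provides, for each $S$ of size $s$, an invisible response with $\omega_k\ge\rho$ on $S$.

The law of $\widehat S$ under this response is the same as under pure noise. The two risks are at least $\mathbb E\,\#(S\setminus\widehat S)$ and $\mathbb E\,\#(S\cap\widehat S)$, which add up to $s$. So $R(\rho)\ge s/2$. If $\#\widehat S\le d/2$, the average of $\mathbb E\,\#(S\setminus\widehat S)$ over all such $S$ is at least $s/2$.

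(b) Apply Lemma B.5 with $t=3\log d$ to every $k$. By (7) and the choice of $\lambda$, with probability at least $1-d^{-2}$,
$$\big|\,\|\widehat g_k\|-\omega_k\big|\le\rho/4+C\|\mathsf CT_k\|\quad\text{for all }k.$$
On this event, an error at $k$ forces $\|\mathsf CT_k\|\ge\rho/(4C)$. By Lemma B.4(c), the number of such indices is at most a constant times $\delta^2\lambda^{-2}\rho^{-2}\asymp s^*$. Off this event there are at most $d$ errors. ∎

### C.3 Proof of Proposition 3.3

Let $\xi=a^\top u/|a|$ and $\overline\Pi(u)=\Pi(u)\exp(-\xi^2/2)$. Put $J=c|a|^{-1}\Psi(f)\overline\Pi(\mathbf x-Bf)$. Then
$$\frac{\partial_1J}{p}=\frac{c}{p_F}\Big\{\frac{\partial_1\Psi}{|a|}+2\xi\Psi\Big\}\exp(-\xi^2/2).$$
This is at most one in absolute value for small $c$, so Lemma B.1 gives an invisible response.

The function $\sqrt2\,\overline\Pi$ is the centred normal density with covariance $I-aa^\top/(2|a|^2)$. Its $k$th marginal has variance $\sigma_k^2=1-a_k^2/(2|a|^2)\in[1/2,1]$. With $y_k=a_k(x-b_k^\top f)/(\sigma_k|a|)$, Lemma B.1 gives
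$$m_k=\frac{c}{\sqrt2\,\sigma_kp_F}\Big\{\frac{\partial_1\Psi}{|a|}+\frac{\Psi y_k}{\sigma_k}\Big\}\exp(-y_k^2/4).$$
This function and its derivatives of each order are $O(c)$, uniformly in $k$. So $m_k\in\mathcal H$ by Lemma A.1(b).

Since $|a|^2\asymp d$, we have $|y_k|\lesssim\delta$ on $\mathcal Z$. Therefore
$$\mathsf Cm_k=\frac{c\,a_k\,x\,\Psi(f)}{\sqrt2\,\sigma_k^3|a|\,p_F(f)}+O(\delta^3).$$
By Assumption 3.1(ii), at least $d/(2C_0^3)$ indices have $a_k^2\ge1/(2C_0)$. Each of them has $\omega_k\gtrsim\delta$. The comparison with pure noise in Section C.2 finishes the proof. ∎

### C.4 Proof of Theorem 3.4

The chosen $\lambda$ satisfies $\lambda\ge\delta$ and $\delta\lambda^{\gamma-1}=\lambda^\beta$.

*Upper bounds.* Combine Lemmas B.4(b) and B.5, and integrate over $t$. This gives $\mathbb E\|\widehat m_j-m_j\|\lesssim\nu_n+\lambda^\beta$.

Now let $\beta>1$. The difference $v=\widehat m_j-m_j$ has bounded $C^\beta$ norm. Divide the $x$-interval into equal pieces of length of order $\lambda$. On each piece, for fixed $f$, a Taylor polynomial approximates $v$ within $C\lambda^\beta$ and its derivative approximates $\partial_xv$ within $C\lambda^{\beta-1}$. For polynomials of bounded degree on such a piece, differentiation has $L_2$ operator norm at most $C/\lambda$. Hence
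$$\|\partial_xv\|\lesssim\|v\|/\lambda+\lambda^{\beta-1}.$$
The expectation is $O(\lambda^{\beta-1})$ when $\nu_n\le\lambda^\beta$.

*Lower bounds in $d$.* Apply Proposition B.3 with $S=\{j\}$, $\theta=c\lambda^\gamma\theta_\lambda$ and $\varphi=\varphi_\lambda$. Then $m_j=c\,c_jh_{\lambda,j}\in\mathcal H$.

By (12) and $\tau\lesssim\lambda$, we have $|G|\le Cc\lambda^\gamma$ and $|\nabla_fG|\le Cc\lambda^{\gamma-1}$. The left side of (1) is thus at most
$$Cc\lambda^\gamma\min\{1,|f-f'|/\lambda\}\le Cc|f-f'|^\gamma.$$
So the response belongs to $\mathcal M_j(\gamma)$ for small $c$, as does pure noise.

The two responses give the same law to the data. By the triangle inequality, the risks in (8) and (9) are at least $\|m_j\|/2\asymp\lambda^\beta$ and $\|\partial_xm_j\|/2\asymp\lambda^{\beta-1}$.

*Lower bound in $n$.* This is the classical argument (Stone, 1982; Tsybakov, 2009, Section 2.6). Let $(\beta',r')$ attain $\kappa$ with $r'\le r+1$, and let $h\asymp n^{-1/(2\beta'+r')}$. Take sums of disjoint bumps of width $h$ and height $ch^{\beta'}$ in $r'$ coordinates of $z$. These belong to $\mathcal H$ by Lemma A.1(b).

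The Varshamov–Gilbert lemma gives a family of log-cardinality of order $h^{-r'}$ whose members are separated by order $ch^{\beta'}\asymp\nu_n$. Random signs with these conditional means satisfy (1). Even if $F$ is observed, their Kullback–Leibler divergences from pure noise are at most $Cc^2nh^{2\beta'}\lesssim c^2h^{-r'}$. Fano's inequality gives the bound for small $c$. ∎

### C.5 Proof of Corollary 3.5

(a) For $\gamma=1$, the invisible response in Section C.4 has $\sup|m_j|\lesssim\lambda^\beta=\delta$. Both it and pure noise therefore satisfy (S).

(b) Take $\theta$ and $\varphi$ to be fixed, small, nonnegative, nonzero smooth bumps. Choose their supports so close to the origin that $\partial_1\alpha$ has constant sign on their product. By (11) and (12), the response for $S=\{j\}$ lies in $\mathcal M_j(1)$, and $m_j$ and its derivatives are $O(\delta)$. Finally,
$$\mathbb E[(m_j\alpha)(F,X_j)]=c_j\delta\int\partial_1\theta\,\varphi\,\alpha=-c_j\delta\int\theta\,\varphi\,\partial_1\alpha,$$
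and the last integral is a nonzero constant. ∎

### C.6 Proof of Proposition 3.6

Let $F$ be uniform on $[-4,4]$, and let $u_k=U_k+U_k'$, with all these variables independent. Here $U_k$ is uniform on $[-1/2,1/2]$. The variable $U_k'$ has a fixed smooth, symmetric, compactly supported density that is positive on $[-7,7]$ and has finite Fisher information. Assumption 3.1 holds.

Let $\Lambda(t)=2t_+-4(t-1/2)_+$. Choose $L=O(\log d)$ with $|d\widetilde F+X_j|\le2^{L-2}$. For $|t|\le2^{L-2}$, the function
$$\zeta(t)=2\Lambda^{\circ L}(2^{1-L}t+1/2)-1$$
is a triangular wave with period one and range $[-1,1]$. Put $Y=\zeta(d\widetilde F+X_j)$.

For each $k$, the argument of $\zeta$ contains an independent summand $U_i$ with $i\notin\{j,k\}$. It is therefore uniform modulo one given $(F,X_k)$. Hence $m_k=0$ and $\mathbb EY^2=1/3$.

The map $(f,x)\mapsto\zeta(df+x)$ is computed on the support by a member of $\mathcal F_n$. So every least squares fit has zero empirical loss. Since $V_n\log(n)/n\to0$, the uniform law of large numbers for bounded classes of pseudo-dimension $V_n$ gives $\int\{\widehat g(\widetilde F,X_j)-Y\}^2d\mathbb P\to0$ in probability. The claim follows. ∎

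### C.7 Proof of Theorem 3.7

Write $Z=(F,X_j)$, $\widehat Z=(\widehat F,X_j)$, $e=\widehat F-F$ and $\eta=\delta/\lambda$. Let $\varepsilon$ be the right side of (10). Then $\delta\le\eta$ and $\lambda^\beta+\eta+n^{-1/2}\lesssim\varepsilon$.

*Step 1: replacing $Z$ by $\widehat Z$.* Let $h$ be bounded by $C$ and vanish outside $[-2,2]^r\times[-1,1]$. Suppose that $h(\cdot,x)$ is continuous on $\mathbb R^r$ and is a polynomial of bounded degree on each cube. We claim that
$$\mathbb E|h(\widehat Z)-h(Z)|\lesssim\eta\Big(\int h^2\Big)^{1/2}+\eta^2.\tag{14}$$
The event $\{|e|>\lambda\}$ contributes $O(\eta^2)$ by Markov's inequality.

Extend the tiling to $\mathbb R^r$. Let $\overline h(f,x)^2$ be $\lambda^{-r}$ times the integral of $h(\cdot,x)^2$ over the cube containing $f$ and its neighbours. On $\{|e|\le\lambda\}$, equivalence of norms for polynomials gives $|h(\widehat Z)-h(Z)|\lesssim|e|\lambda^{-1}\overline h(Z)$. The function $\overline h$ is supported in $[-3,3]^{r+1}$, so $\mathbb E\overline h(Z)^2\lesssim\int h^2$. The Cauchy–Schwarz inequality now gives (14).

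*Step 2: the population loss.* The operator $\mathcal I$ is bounded in the supremum norm and reproduces polynomials in $f$ of degree at most $\bar\beta$. Thus $|\mathcal Im_j-m_j|\lesssim\lambda^\beta+1/n$. So there is $m^*\in\mathcal I\mathcal F_n$ with $|m^*-m_j|\lesssim\varepsilon$ on the support of $w$.

For $v\in\mathcal I\mathcal F_n-m^*$, put $N_v^2=\int wv^2$ and $A_v^2=\mathbb E(wv^2)(\widehat Z)$. The excess loss is
$$\ell_v=(wv^2)(\widehat Z)-2(wv)(\widehat Z)\{Y-m^*(\widehat Z)\}.$$
Applying (14) to $h=wv^2$ gives $N_v^2\lesssim A_v^2+\eta N_v+\eta^2$. Hence
$$N_v\lesssim A_v+\eta.\tag{15}$$
Since $\mathbb E[(wv)(Z)\{Y-m_j(Z)\}]=0$, applying (14) to $h=wv$ gives
$$\big|\mathbb E[(wv)(\widehat Z)\{Y-m_j(Z)\}]\big|\lesssim\eta N_v+\eta^2.$$
As $m_j$ is Lipschitz, we also have $|\mathbb E[(wv)(\widehat Z)\{m_j(Z)-m^*(\widehat Z)\}]|\lesssim A_v(\delta+\varepsilon)$. Together with (15), these bounds give
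$$\mathbb E\ell_v\ge A_v^2-C\varepsilon(A_v+\varepsilon).$$
Moreover, $|\ell_v|\le C$ and $\mathbb E\ell_v^2\lesssim A_v^2$.

*Step 3: the empirical loss.* The function $\mathcal Ig$ depends on $g$ through its values at $O(n^{r+1})$ fixed points. On $M$ points, a class bounded by one with pseudo-dimension at most $V_n$ has a supremum-norm $1/n$-net of log-cardinality $O(V_n\log(Mn))$ (Anthony and Bartlett, 1999, Theorem 12.2). So $\mathcal I\mathcal F_n-m^*$ contains a $C/n$-net of log-cardinality $O(n\varepsilon^2)$.

Let $\varepsilon_t=\varepsilon+\sqrt{t/n}$, and let $\mathbb P_n$ be the empirical measure. By Bernstein's inequality, with probability at least $1-\exp(-t)$, every $v$ in this net satisfies
$$\mathbb P_n\ell_v\ge A_v^2-C\varepsilon_t(A_v+\varepsilon_t).$$
By (6), the net point $v$ nearest to $\widetilde m_j-m^*$ has $\mathbb P_n\ell_v\le C/n$. Hence $A_v\lesssim\varepsilon_t$, and $N_v\lesssim\varepsilon_t$ by (15).

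Since $w\ge(3/4)^r$ on $\mathcal Z$, we conclude that $\|\widetilde m_j-m_j\|\lesssim\varepsilon_t$ on this event. Integrating over $t$ gives (10). ∎
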